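# Sharp clipping thresholds for particle filtering with transformed weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—The ClipSIR algorithm is a particle filter that flattens the $N_c$ largest of its $N$ importance weights at every time step. It is known to converge almost surely when the likelihoods are bounded and $N_c/N\to0$. In this paper we determine how many weights must be clipped when boundedness is dropped. We consider bounded test functions, positive likelihoods, fixed observations, multinomial resampling every $R$ steps and a finite horizon $T>R$. Convergence is understood in the complete sense, i.e., almost surely under any coupling of the runs for different $N$. For nondecreasing $N_c$ and $S=\lceil T/R\rceil$, we prove that ClipSIR converges for every model whose optimal filter is well defined if, and only if, $N_c/N\to0$ and $N_c$ is at least of order $N^{1-1/S}(\log N)^{1/S}$. We also obtain the exact threshold for each moment class of models, the optimal worst-case speed of exponential concentration and, when $N_c$ is a power of $N$ and a moment of order $p>1$ exists, the exact worst-case exponent of the convergence rate.**

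## I. Introduction

Particle filters (PFs) approximate the posterior distributions of a hidden Markov process by means of weighted samples [1]. They become unreliable when a few importance weights (IWs) dominate the rest. One remedy is to reduce the largest IWs before normalization [2], [3]. Míguez and Koblents [4] built this operation into the sequential importance resampling (SIR) filter. They showed that the resulting ClipSIR algorithm, with resampling at every step, converges almost surely (a.s.) if the likelihoods are bounded and the fraction $N_c/N$ of clipped weights vanishes. The standard filter converges under the same assumptions, so that result does not tell what clipping achieves or how to choose $N_c$.

Later theory has mostly addressed independent samples. For bounded weights and $N_c\le\sqrt N$, a clipped importance sampler attains the a.s. rate $N^{-1/2+\varepsilon}$ [5]. Finite-sample guarantees under heavy tails are available for winsorized importance sampling [6] and for trimmed means [7], [8]. The recent study [9] of modified weights in sequential Monte Carlo is empirical. As for unclipped filters, integrability conditions yield convergence in probability [10], and a.s. convergence holds when the likelihoods are bounded and the weights have uniformly bounded conditional fourth moments [11]. Rohrbach and Jack [12] gave an example in which convergence holds in probability but not a.s.

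We show that enough clipping restores a.s. convergence, for bounded test functions and finite horizons, with no assumption on the positive likelihoods beyond the existence of the optimal filter. We also find exactly how much clipping is enough in the worst case. The answer depends on the number of resampling steps. Clipping limits the weight of each particle, but resampling turns one heavy particle into many copies, and these may eventually outnumber the $N_c$ weights that are clipped. To our knowledge, the resulting thresholds and rates are new.

The proofs use some established devices: the backward propagation of test functions through unnormalized measures [13], the comparison of an empirical trimming level with a deterministic quantile [7], [8], and the truncation method of Fuk and Nagaev [14]. The special role of the second moment goes back to Hsu and Robbins [15] and Erdős [16].

Section II describes the model and the algorithm. In Section III we state the theorems and prove the upper bounds. The examples of Section IV supply the matching lower bounds, and Section V concludes.

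## II. Background

### A. Filtering in state space Markov models

The state $X_t\in\mathbb R^{d_x}$ is a Markov chain with initial law $\pi_0$ and transition kernels $K_t$. The observations $y_{1:T}$ are fixed, and $g_t(x)$ is the likelihood of state $x$ given $y_t$. We write $(f,\mu)=\int f\,d\mu$. The predictive and filtering distributions are given by

$$\xi_t=K_t\pi_{t-1},\qquad (f,\pi_t)=\frac{(fg_t,\xi_t)}{(g_t,\xi_t)}.$$

By a *model* we mean any such system with $0<g_t<\infty$ and $(g_t,\xi_t)<\infty$ for $t\le T$. The last condition only says that $\pi_t$ is well defined.

### B. Particle filtering

The ClipSIR algorithm [4] has a resampling period $R\ge1$ and a clipping number $N_c=N_c(N)\in\{1,\dots,N\}$. It starts from $N$ independent draws from $\pi_0$ with weights $w_0^{(i)}=1/N$. At each time $t\ge1$ it does the following.

1) Move the particles independently with $K_t$, to obtain $\bar x_t^{(i)}$, $i=1,\dots,N$.
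2) Compute the IWs $w_{t-1}^{(i)}g_t(\bar x_t^{(i)})$. Replace each one by its minimum with the $N_c$-th largest IW, and normalize.
3) If $R$ divides $t$, resample multinomially and reset the weights to $1/N$.

Let $\bar\pi_t^N$ and $\pi_t^N$ be the weighted empirical measures after steps 2) and 3), respectively. The choice $N_c=1$ gives the standard SIR filter. For a bounded measurable $f$, the error is

$$\Delta_t^N=(f,\pi_t^N)-(f,\pi_t).$$

We say that $\Delta_t^N\to0$ *completely* [15] if $\sum_NP(|\Delta_t^N|>\varepsilon)<\infty$ for all $\varepsilon>0$. By the Borel-Cantelli lemmas, this is equivalent to a.s. convergence under every joint law of the runs for different $N$, and also to a.s. convergence for independent runs. It is the notion obtained in [4], where the joint law is left unspecified.

## III. Particle filter with transformed weights

Throughout, $T>R$. This does not restrict the upper bounds, since any model can be extended in time with constant likelihoods. We set

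$$S=\lceil T/R\rceil\ge2,\qquad \alpha=N_c/N .$$

### A. Block form of the algorithm

Fix $1\le t\le T$ and let $n=\lceil t/R\rceil\le S$. For $j\le n$, block $j$ consists of the times $(j-1)R<s\le jR\wedge t$. Let $\eta_j$ be the law of the state path $z$ over block $j$ when $X_{(j-1)R}\sim\pi_{(j-1)R}$. Let $Q_{j+1}(z,\cdot)$ be the law of the path over the next block, started from the endpoint of $z$. Define

$$G_j(z)=\prod_{s\in\text{block }j}\frac{g_s(x_s)}{(g_s,\xi_s)}.$$

Regarding $f$ as a function of the endpoint of a path, we have, for $\varphi\ge0$,

$$(\varphi,\eta_{j+1})=(G_jQ_{j+1}\varphi,\eta_j),\qquad (f,\pi_t)=(G_nf,\eta_n).\tag{1}$$

Put $h_n=G_n$ and $h_j=G_jQ_{j+1}h_{j+1}$. The function $h_j$ is the density of the law of block $j$ given $y_{1:t}$ with respect to its law given $y_{1:(j-1)R}$. In particular, $(h_j,\eta_j)=1$.

*Definition:* For $p\ge1$, a model belongs to the class $\mathcal M_p$ if $(h_j^p,\eta_j)<\infty$ for every $t\le T$ and $j\le n$.

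Every model belongs to $\mathcal M_1$. Models with bounded likelihoods belong to every $\mathcal M_p$.

Let $\mathcal F_j$ be generated by the algorithm up to the end of block $j$, before resampling, with $\mathcal F_0$ trivial. Given $\mathcal F_{j-1}$, the particle paths $z_j^1,\dots,z_j^N$ over block $j$ are i.i.d. We denote their conditional law by $\mu_j$, so $\mu_1=\eta_1$, and their empirical measure by $\eta_j^N$. Let $\tau_j$ be the $N_c$-th largest of the values $G_j(z_j^i)$.

Clipping commutes with scaling. Hence we may start each block with unit weights, multiply by $g_s/(g_s,\xi_s)$ and clip at each time $s$, and normalize only at the end. The resulting unnormalized weights $W_j^i$ satisfy

$$0<W_j^i\le G_j(z_j^i)\wedge\tau_j,\qquad \#\{i:W_j^i\ne G_j(z_j^i)\}\le RN_c.\tag{2}$$

Indeed, before the last clipping of the block each weight is at most $G_j(z_j^i)$, so the last clipping level is at most $\tau_j$. Moreover, each clipping changes fewer than $N_c$ weights.

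With $Z_0=1$, define the unnormalized estimates

$$\Gamma_j(\varphi)=\frac{Z_{j-1}}N\sum_{i=1}^NW_j^i\varphi(z_j^i),\qquad Z_j=\Gamma_j(1).$$

Then $(f,\bar\pi_t^N)=\Gamma_n(f)/Z_n$ and, for $\varphi\ge0$,

$$Z_j(\varphi,\mu_{j+1})=\Gamma_j(Q_{j+1}\varphi)\le Z_{j-1}\big((G_j\wedge\tau_j)Q_{j+1}\varphi,\eta_j^N\big).\tag{3}$$

Let $\Omega_j\in\mathcal F_{j-1}$ be the event that $Z_0,\dots,Z_{j-1}\in[1/2,2]$. Induction using (1) and (3) gives $E[Z_{j-1}(\varphi,\mu_j)]\le(\varphi,\eta_j)$. Therefore

$$E[1_{\Omega_j}(\varphi,\eta_j^N)]=E[1_{\Omega_j}(\varphi,\mu_j)]\le2(\varphi,\eta_j).\tag{4}$$

### B. Asymptotic convergence

Define the critical exponent

$$\beta_*=\frac{S-1}{S-1+p}.$$

**Theorem 1:** Let $p\ge1$ and let $N_c$ be nondecreasing in $N$. Then $\Delta_t^N\to0$ completely for every model in $\mathcal M_p$, every bounded $f$ and every $t\le T$ if, and only if, $N_c/N\to0$ and

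- (a) for $p=1$: $\ \liminf_N N_c\big/\big(N^{1-1/S}(\log N)^{1/S}\big)>0$;
- (b) for $1<p<2$: $\ \liminf_N N_c/N^{\beta_*}>0$;
- (c) for $p\ge2$: no further condition is imposed.

Monotonicity of $N_c$ is needed only for the "only if" part.

Case (c) contains the theorem of [4]. Case (a) shows that a nondecreasing $N_c$ works for all models and all finite horizons exactly when $N_c/N\to0$ and $\log N_c/\log N\to1$. An example is $N_c=\lceil N/\log N\rceil$, $N\ge3$. In contrast, the choice $N_c=\lceil N^{1/3}\rceil$ used in the simulations of [4] fails for some model in $\mathcal M_p$ whenever $p<2$.

Behind case (a) is the fact that, in the worst case, $N\alpha^S$ plays the role of the sample size.

**Theorem 2:** Assume that $\alpha\to0$.

(i) For every model, bounded $f$, $t\le T$ and $\varepsilon,A>0$, and for all sufficiently large $N$,

$$P(|\Delta_t^N|>\varepsilon)\le\exp\{-A(1+N\alpha^S)\}.$$

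(ii) If $v_N/(1+N\alpha^S)\to\infty$, there are a model and a function $|f|\le1$ such that $P(\Delta_T^N\ge1/32)\ge e^{-v_N}$ for infinitely many $N$.

The last theorem gives the convergence rate.

**Theorem 3:** Let $p>1$ and $N_c=\lceil N^\beta\rceil$, with $0\le\beta<1$. Define

$$\rho=\begin{cases}\min\left\{\frac12,\ (1-\beta)(1-\frac1p)\right\},&\beta\ge\beta_*,\\[4pt] \min\left\{\frac12,\ (1-\beta)(1-\frac1p),\ (1-\frac2p)_+\right\},&\beta<\beta_*.\end{cases}$$

For every $\varepsilon>0$ the following hold.

(i) For every model in $\mathcal M_p$, bounded $f$ and $t\le T$, we have $N^{\rho-\varepsilon}\Delta_t^N\to0$ completely.

(ii) For some model in $\mathcal M_p$ and some bounded $f$, we have $\sum_NP(|\Delta_T^N|\ge N^{-\rho-\varepsilon})=\infty$.

For instance, on $\mathcal M_2$ the standard filter ($\beta=0$) has no polynomial rate of complete convergence, whereas $\beta=\beta_*$ gives $\rho=1/(S+1)$. For bounded likelihoods and $\beta\le1/2$, letting $p\to\infty$ extends the rate of [5] to the filter.

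*Remark:* The upper bounds also cover general proposal kernels with positive incremental weights. One takes $(x_{t-1},x_t)$ as the state, the proposal as $K_t$ and the incremental weight as $g_t$.

### C. Deviation inequalities

We use two standard bounds. Let $0\le u\le B$ be a deterministic function and write $u^\pm=u\pm u^2/B$. From $e^y\le1+y+y^2$ for $|y|\le1$ and Markov's inequality, each of

$$(u,\eta_j^N)\le(u^+,\mu_j)+\frac{B\lambda}N,\qquad (u,\eta_j^N)\ge(u^-,\mu_j)-\frac{B\lambda}N\tag{5}$$

fails with probability at most $e^{-\lambda}$. Bennett's inequality [17] implies that, for $y>0$,

$$P\big((u,\eta_j^N)-(u,\mu_j)\ge y\,\big|\,\mathcal F_{j-1}\big)\le\left(\frac{e\,(u^2,\mu_j)}{yB}\right)^{Ny/B}.\tag{6}$$

The tails of the model enter through

$$\omega(B)=\max_{j\le n}\big(h_j\wedge(h_j^2/B),\eta_j\big),\qquad \chi(b)=\max_{j\le n}\big((h_j-b)_+,\eta_j\big).$$

Both tend to zero at infinity for every model, by dominated convergence.

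**Lemma 1:** Let $0\le f\le1$, $B,b,\lambda>0$ and $1\le L\le\infty$. Let $D$ be the event that $\tau_j\le L$ and $2^S(h_j(z_j^i)\wedge L^S)\le B$ for all $i\le N$ and $j\le n$. There is a constant $C$, depending only on $R$ and $S$, such that, with

$$\mathcal E=C\big(\omega(B)+B\lambda/N+\chi(b)+\alpha b\big),$$

each of the events

$$\Omega_n\cap D\cap\{\Gamma_n(f)>(f,\pi_t)+\mathcal E\},\qquad \Omega_n\cap\{\Gamma_n(f)<(f,\pi_t)-\mathcal E\}$$

has probability at most $Se^{-\lambda}$.

*Proof:* For the upper deviation define, backwards in $j$, the deterministic functions

$$v_n=(G_n\wedge L)f,\qquad u_j=v_j\wedge B,\qquad v_{j-1}=(G_{j-1}\wedge L)Q_ju_j^+.$$

Since $u_j^+\le2v_j$, we have $v_j\le2^S(h_j\wedge L^S)$. Thus, on $D$, $u_j=v_j$ at all particles.

Work on $\Omega_n\cap D$ and suppose that the first inequality in (5) holds for each $u_j$. This excludes a probability of at most $Se^{-\lambda}$. By (2), $\Gamma_n(f)\le Z_{n-1}(u_n,\eta_n^N)$. By (3), for $j\ge2$,

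$$Z_{j-1}(u_j,\eta_j^N)\le Z_{j-1}(u_j^+,\mu_j)+\frac{2B\lambda}N\le Z_{j-2}(u_{j-1},\eta_{j-1}^N)+\frac{2B\lambda}N.$$

Hence $\Gamma_n(f)\le(u_1^+,\eta_1)+2nB\lambda/N$.

As $u_j\le B\wedge2^Sh_j$, we have $(u_j^+,\eta_j)\le(v_j,\eta_j)+4^S\omega(B)$. Also, (1) gives $(v_j,\eta_j)\le(u_{j+1}^+,\eta_{j+1})$ for $j<n$, and $(v_n,\eta_n)\le(f,\pi_t)$. Therefore $(u_1^+,\eta_1)\le(f,\pi_t)+n4^S\omega(B)$, which proves the first claim.

For the lower deviation, redefine

$$v_n=G_nf,\qquad u_j=v_j\wedge b\wedge B,\qquad v_{j-1}=G_{j-1}Q_ju_j^-,$$

so that $0\le v_j\le h_j$. The second part of (2) shows that, whenever $0\le u\le(G_j\psi)\wedge b$,

$$\Gamma_j(\psi)\ge Z_{j-1}\big[(u,\eta_j^N)-R\alpha b\big].$$

We alternate this bound with the second inequality in (5) and the identity in (3). On $\Omega_n$, outside an event of probability at most $Se^{-\lambda}$, this yields

$$\Gamma_n(f)\ge(u_1^-,\eta_1)-2n(B\lambda/N+R\alpha b).$$

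Finally, $v_j-u_j\le(h_j-b)_++(h_j-B)_+$, and both $(h_j-B)_+$ and $u_j^2/B$ are at most $h_j\wedge(h_j^2/B)$. Thus $(u_j^-,\eta_j)\ge(v_j,\eta_j)-\chi(b)-2\omega(B)$. By (1), $(u_1^-,\eta_1)\ge(f,\pi_t)-n(\chi(b)+2\omega(B))$. ∎

The next lemma shows that, above the threshold, the descendants of a few particles cannot raise the clipping level.

**Lemma 2:** Consider a model in $\mathcal M_p$. Let $\alpha\to0$, fix $\delta\in(0,1]$ and put $L=(\delta/\alpha)^{1/p}$. Then $P(\Omega_n\cap\{\max_{j\le n}\tau_j>L\})$ is

(i) $O(\exp\{-AN\alpha^S\})$ for every $A>0$, if $p=1$;

(ii) $O(N^{-2})$, if $p>1$, $\liminf N_c/N^{\beta_*}>0$ and $\delta$ is small enough.

*Proof:* By considering the first block in which $L$ is exceeded, it suffices to bound, for each $t$, the probability of

$$F=\Omega_n\cap\{\tau_1,\dots,\tau_{n-1}\le L<\tau_n\}.$$

Take $N$ large, so that $L\ge1$. Let $\varphi_n=1_{\{G_n>L\}}$ and $\varphi_j=(G_j\wedge L)Q_{j+1}\varphi_{j+1}$. Then

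$$\varphi_j\le L^{S-j},\qquad \varphi_1\le h_1/L,\qquad (\varphi_1,\eta_1)\le\eta_n(G_n>L)=o(L^{-p})=o(\alpha).$$

Set $U_j=Z_{j-1}(\varphi_j,\eta_j^N)$ and $c=2^{-S-2}$. For $2\le j\le n$, apply (5) to $\varphi_j$ with $B=L^{S-2}$ and $\lambda=cN_c/L^{S-2}$. Outside an event of probability at most $Se^{-\lambda}$, (3) gives $U_j\le2U_{j-1}+2c\alpha$ on $F$. Consequently $U_n\le2^{n-1}(U_1+2c\alpha)$.

On $F$ at least $N_c$ particles have $G_n>L$, so $U_n\ge\alpha/2$ and hence $U_1\ge2c\alpha$. For large $N$ this forces $U_1-(\varphi_1,\eta_1)\ge c\alpha$. By (6), for any $B\ge L^{S-1}$,

$$P(F)\le S\exp\left\{-\frac{cN_c}{L^{S-2}}\right\}+\left(\frac{e\,(\varphi_1^2,\eta_1)}{c\alpha B}\right)^{cN_c/B}.\tag{7}$$

For (i), take $B=\alpha^{1-S}$. The first term in (7) is at most $S\exp\{-cN\alpha^{S-1}\}$. In the second term the exponent is $cN\alpha^S$, and the base tends to zero because $(\varphi_1^2,\eta_1)\le B(\varphi_1,\eta_1)$. This proves (i).

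For (ii), the assumption gives $N_c\alpha^{(S-1)/p}\ge c_1>0$, and $\alpha^{-1}=O(N^{p/(S-1+p)})$. Hence $N_c/L^{S-2}$ is at least a constant times $N^{1/(S-1+p)}$, and the first term in (7) is $O(N^{-2})$.

For the second term take $B=\vartheta N_c$, where $\vartheta=\delta^{(S-1)/p}/c_1$, so that $B\ge L^{S-1}$. With $r=p\wedge2$,

$$(\varphi_1^2,\eta_1)\le B^{2-r}(\varphi_1+\varphi_1^p,\eta_1)=O(B^{2-r}\alpha),$$

because $\varphi_1^p\le h_1^p\alpha/\delta$. The second term is therefore $O(N_c^{-(r-1)c/\vartheta})=O(N^{-\beta_*(r-1)c/\vartheta})$. This is $O(N^{-2})$ for small $\delta$. ∎

The boundary case $p=2$ needs a particle version of the Hsu-Robbins theorem.

**Lemma 3:** If $\varphi\ge0$ and $(\varphi^2,\eta_j)<\infty$, then for every $\varepsilon>0$ and every choice of $N_c$,

$$\sum_NP\big(\Omega_j\cap\{(\varphi,\eta_j^N)-(\varphi,\mu_j)>\varepsilon\}\big)<\infty.$$

*Proof:* Truncate $\varphi$ at $B=\varepsilon N/2$ and apply (6). The conditional probability of the deviation is at most

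$$N\mu_j(\varphi>\varepsilon N/2)+C_\varepsilon\big[1\wedge(\varphi^2,\mu_j)/N\big]^2.$$

By (4), the first term contributes at most $2N\eta_j(\varphi>\varepsilon N/2)$, which is summable. It remains to show that

$$J_N(j,\psi)=E\Big[1_{\Omega_j}\big[1\wedge(\psi,\mu_j)/N\big]^2\Big]$$

is summable whenever $\psi\ge0$ is $\eta_j$-integrable. We use induction in $j$. The case $j=1$ is clear, since $\mu_1=\eta_1$.

Let $\psi$ be $\eta_{j+1}$-integrable. Then $\psi'=G_jQ_{j+1}\psi$ is $\eta_j$-integrable, and (3) gives $(\psi,\mu_{j+1})\le4(\psi',\eta_j^N)$ on $\Omega_{j+1}$. With $\zeta=1\wedge(\psi'/N^2)$ we have $1\wedge(\psi',\eta_j^N)/N\le1\wedge\sum_i\zeta(z_j^i)$. By conditional independence, the square of the latter has conditional mean at most

$$\big[1\wedge(\psi',\mu_j)/N\big]^2+N(\zeta^2,\mu_j).$$

Using (4), we obtain

$$J_N(j+1,\psi)\le16J_N(j,\psi')+32N(\zeta^2,\eta_j).$$

The last term is summable because $\sum_NN(1\wedge y/N^2)^2\le Cy$ for all $y\ge0$, as is seen by splitting the sum at $N=\sqrt y$. ∎

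### D. Proof of the upper bounds

We prove the "if" part of Theorem 1 and parts (i) of Theorems 2 and 3, in four steps. We may assume that $0\le f\le1$.

*Step 1: normalization.* Let $\varepsilon_N\le1/2$. Suppose that

$$P\big(\Omega_n\cap\{|\Gamma_n(f)-(f,\pi_t)|>\varepsilon_N\}\big)\le r_N\tag{8}$$

for all $1\le t\le T$, both for the given $f$ and for $f=1$. Considering the first $j$ with $Z_j\notin[1/2,2]$, and applying (8) at time $jR$, gives $P(\Omega_n^c)\le(n-1)r_N$. Moreover,

$$|(f,\bar\pi_t^N)-(f,\pi_t)|\le|\Gamma_n(f)-(f,\pi_t)|+|Z_n-1|.$$

Hoeffding's inequality handles a possible resampling at time $t$, as well as the case $t=0$. We arrive at

$$P(|\Delta_t^N|>3\varepsilon_N)\le(S+1)r_N+2e^{-2N\varepsilon_N^2}.\tag{9}$$

*Step 2: arbitrary models.* Fix a small $\varepsilon>0$ and any $A>0$. In Lemma 1 take

$$\lambda=AN\alpha^S,\qquad B=\varepsilon N/\lambda,\qquad b=\alpha^{-1/2},\qquad L=\delta/\alpha,$$

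where $\delta\le1$ and $(2\delta)^S\le\varepsilon/A$. Then $B,b\to\infty$, so $\mathcal E\le2C\varepsilon$ for large $N$. Since $2^SL^S\le B$, the event $D$ reduces to $\max_j\tau_j\le L$. Lemmas 1 and 2(i) give (8) with $\varepsilon_N=2C\varepsilon$ and $r_N=O(e^{-AN\alpha^S})$. As $\varepsilon$ and $A$ are arbitrary, (9) shows that $P_N=P(|\Delta_t^N|>\varepsilon)$ is $O(e^{-2AN\alpha^S})$ for all $\varepsilon,A>0$.

Now repeat the argument with $L=\infty$, a fixed $\lambda$ and $B=\varepsilon N/\lambda$. By (4),

$$P(\Omega_n\setminus D)\le2N\sum_{j\le n}\eta_j(h_j>2^{-S}B),\tag{10}$$

which tends to zero because the $h_j$ are integrable. Letting $N\to\infty$ and then $\lambda\to\infty$ shows that $P_N\to0$.

Combining the two bounds, $P_N=P_N^{1/2}P_N^{1/2}=o(e^{-AN\alpha^S})$, which proves Theorem 2(i). Condition (a) of Theorem 1 says that $\liminf N\alpha^S/\log N>0$, so its sufficiency follows by taking $A$ large.

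*Step 3: $p>1$.* Let $r=p\wedge2$. Then $\omega(B)=O(B^{1-r})$ and $\chi(b)=O(b^{1-p})$. Take $b=\alpha^{-1/p}$, $\lambda=2\log N$ and $B=C'N^\gamma$, with $1/r\le\gamma<1$. Then

$$\mathcal E\le\varepsilon_N:=C''\big(\alpha^{1-1/p}+N^{\gamma-1}\log N\big),\tag{11}$$

and the last term of (9) is summable. By Lemma 1, $r_N$ is summable as soon as $P(\Omega_n\setminus D)$ is. This happens in two situations.

First, suppose that $\liminf N_c/N^{\beta_*}>0$. Choose $L$ as in Lemma 2(ii) and

$$\gamma=\max\Big\{\frac12,\frac S{S-1+p}\Big\}\ge\frac1r.$$

As $L^S=O(N^{S/(S-1+p)})$, we have $2^SL^S\le B$ for a suitable $C'$, and Lemma 2(ii) applies. This proves the sufficiency of condition (b). It also proves Theorem 3(i) for $\beta\ge\beta_*$, since in that range $(1-\beta)(1-1/p)\le1-S/(S-1+p)$.

Second, suppose that $p>2$. Choose $L=\infty$, $C'=2^S$ and $\gamma=\max\{1/2,2/p\}$. The right-hand side of (10) is at most $2N\sum_j\eta_j(h_j^p>N^2)$, which is summable. This proves Theorem 3(i) for $\beta<\beta_*$ and $p>2$. If $\beta<\beta_*$ and $p\le2$, then $\rho=0$ and Theorem 3(i) is trivial.

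*Step 4: condition (c).* It suffices to consider $p=2$. Put $\varphi_n=G_nf$ and $\varphi_j=G_jQ_{j+1}\varphi_{j+1}\le h_j$. Telescoping with (2) and (3) gives

$$\Gamma_n(f)-(f,\pi_t)\le\sum_{j=1}^nZ_{j-1}\big[(\varphi_j,\eta_j^N)-(\varphi_j,\mu_j)\big].$$

By Lemma 3, upper deviations of any fixed size on $\Omega_n$ have summable probabilities. The lower deviations are covered by (11) with $\gamma=1/2$, because the second bound in Lemma 1 does not involve $D$. We conclude by (9). ∎

## IV. Examples

### A. A rare family that escapes clipping

The main lower bounds come from one construction. In it, $m$ rare initial particles increase their share of the population by a factor of order $H$ despite clipping.

**Lemma 4:** Let $p\ge1$. Consider a sequence of quintuples $(\nu,k,m,H,\theta)$, with $\nu,k,m$ positive integers and $\theta>0$, such that

$$1\le H\le\frac\nu{32m},\qquad \frac\nu m\le(32H)^p.$$

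Assume that, along the sequence,

$$\theta\to0,\qquad \frac k\nu\to0,\qquad \frac km\Big(\frac k\nu\Big)^{(S-1)/p}\to0.\tag{12}$$

Then there are a model in $\mathcal M_p$ and a function $|f|\le1$ such that, for infinitely many terms of the sequence,

$$P\Big(\Delta_T^N\ge\frac{mH}\nu\Big)\ge\Big(\frac{\theta\nu}{mH^p}\Big)^m\quad\text{whenever }\frac\nu2\le N\le\nu\text{ and }N_c\le k.\tag{13}$$

*Proof:* We first choose the parameters. Put $L_0=\Lambda_0=0$. For $\ell=1,2,\dots$ in turn, let

$$D_\ell=12+\max_{i<\ell}(L_i\vee\Lambda_i),\qquad c_\ell=2^{-\ell-4}e^{-4}(3/8)^S(32D_\ell)^{-Sp}.$$

Assign to $\ell$ a term $(\nu,k,m,H,\theta)$, later than those already used, and set

$$\kappa=m\vee(k\wedge mH),\quad \varrho=(\kappa/m)^{1/(S-1)},\quad L_\ell=32D_\ell\varrho,\quad \Lambda_\ell=32D_\ell\frac{mH}\kappa,\quad \alpha_\ell=\frac k\nu.$$

By (12), the term can be taken so late that $\theta\le c_\ell$ and $L_\ell(16\alpha_\ell)^{1/p}\le2^{-\ell}$. Define

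$$q_\ell=2^{-\ell-1}(L_\ell^{S-1}\Lambda_\ell)^{-p}=2^{-\ell-1}(32D_\ell)^{-Sp}H^{-p},\qquad q_0=1-\sum_{\ell\ge1}q_\ell.$$

For $\ell\ge1$ we have $L_\ell,\Lambda_\ell\ge32D_\ell$, and hence $q_{\ell+1}\le q_\ell/2$. Also, $\nu q_\ell\le\nu(32H)^{-p}\le m$.

Next we define the model. Write a nonzero real state as $x=\sigma(\ell+u)$, with sign $\sigma=\pm1$, integer label $\ell\ge0$ and $u\in(0,1]$. Under $\pi_0$ these are independent, $\sigma$ and $u$ are uniform, and the label has law $(q_\ell)$. The transition keeps the sign and the label and redraws $u$ uniformly. Let

$$a(u)=1+u+\sum_{\ell\ge1}L_\ell1_{\{u\le16\alpha_\ell\}},$$

so that $\|a\|_{L^p(0,1)}\le3$. The likelihoods are

$$g_s(x)=\begin{cases}a(u)+L_\ell,&s=R,2R,\dots,(S-1)R,\\ a(u)+\Lambda_\ell,&s=T,\\ 1,&\text{otherwise.}\end{cases}$$

They arise from centered Gaussian observations with variance $1/(2\pi g_s(x)^2)$ and $y_s=0$. The prior and the kernel have Lebesgue densities, as in [4].

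Since $g_s\ge1$, Jensen's inequality bounds each $(h_j^p,\eta_j)$ by a constant times

$$E\prod_{s\le T}g_s(X_s)^p\le3^{Sp}+2^{Sp}\sum_{\ell\ge1}q_\ell(L_\ell^{S-1}\Lambda_\ell)^p<\infty,$$

where the expectation is under the law of the state chain. The model is therefore in $\mathcal M_p$. We take $f(x)=\sigma$, so $(f,\pi_T)=0$ by symmetry.

Fix $\ell\ge1$ and its quintuple, and let $\nu/2\le N\le\nu$ and $N_c\le k$. The probability that exactly $m$ initial particles have label $\ell$, and none has a larger label, is at least

$$\binom Nmq_\ell^m(1-2q_\ell)^N\ge\Big(\frac{\nu q_\ell}{2m}\Big)^me^{-4m}.\tag{14}$$

Condition on this event. Call the particles with label $\ell$ the *family*, and let $F_j$ be their number in block $j$, so that $F_1=m$. We will use the following consequence of Chebyshev's inequality: a binomial variable with mean at least $8y$, where $y\ge1$, is at least $y$ with probability at least $3/4$.

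At the last time of block $j$, the $u$-coordinates $u^i$ are i.i.d. uniform and independent of the past. Let $A_j$ be the event that at least $k$ of them are at most $16\alpha_\ell$ and that $\sum_ia(u^i)\le12N$. By the binomial bound and Markov's inequality, $A_j$ has conditional probability at least $1/2$. On $A_j$, the $N_c$-th largest likelihood is at least $L_\ell$, and the likelihoods outside the family sum to at most $D_\ell\nu$.

Suppose that $j<S$, $F_j\ge m\varrho^{j-1}$ and $A_j$ occurs. Every family member has clipped likelihood at least $L_\ell$. The normalized weight of the family is thus at least

$$\frac12\Big(1\wedge\frac{F_jL_\ell}{D_\ell\nu}\Big)\ge\frac{16m\varrho^j}\nu,$$

where we used $32m\varrho^j\le32\kappa\le\nu$. After resampling, $F_{j+1}\ge m\varrho^j$ with conditional probability at least $3/4$.

In the last block, suppose that $F_S\ge m\varrho^{S-1}=\kappa$ and $A_S$ occurs. If $\kappa\ge k$, the family itself makes the clipping level at least $\Lambda_\ell$. Otherwise $\kappa=mH$, so $\Lambda_\ell\le L_\ell$ and the same holds because of $A_S$. In both cases the family has normalized weight at least $16mH/\nu$. If a final resampling takes place, the family retains at least $mH$ particles with probability at least $3/4$.

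Altogether, with conditional probability at least $(3/8)^S$, the family has mass at least $mH/\nu$ under $\pi_T^N$.

The initial signs are independent and symmetric, and they are independent of the labels, the weights and the genealogy. Given the latter, with probability at least $2^{-m-1}$ the $m$ ancestors of the family are all positive and the other particles contribute a nonnegative amount to $(f,\pi_T^N)$. In that case $\Delta_T^N\ge mH/\nu$. Multiplying these probabilities by (14) gives at least $(c_\ell\nu/(mH^p))^m$, and (13) follows from $\theta\le c_\ell$. ∎

*Proof of Theorem 2(ii):* Let $p=1$ and $k=N_c(\nu)$. Choose integers $m$ with

$$1+\nu(k/\nu)^S=o(m),\qquad m=o(v_\nu\wedge\nu).$$

Take $H=\nu/(32m)$ and $\theta=e^{-v_\nu/m}$. Lemma 4 applies for large $\nu$. It gives $P(\Delta_T^N\ge1/32)\ge e^{-v_\nu}$ in the range (13), and in particular for $N=\nu$. ∎

*Necessity of (a) and (b) in Theorem 1:* Assume that $\alpha\to0$; the necessity of this condition is shown in Section IV-B. Let $k=N_c(\nu)$. By monotonicity, (13) covers every $N\in[\nu/2,\nu]$.

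If (a) fails, use the preceding choices with $v_\nu=\frac12\log\nu$, along a subsequence on which $\nu(k/\nu)^S=o(\log\nu)$. The probabilities $P(\Delta_T^N\ge1/32)$ sum to at least $\sqrt\nu/2$ over $[\nu/2,\nu]$.

If (b) fails, take a subsequence with $k/\nu^{\beta_*}\to0$, and let $m=1$, $H=\nu/32$ and $\theta=1/\log\nu$. The same sum is then at least $\nu^{2-p}/(2\log\nu)$.

In both cases the sums are unbounded, so convergence is not complete. ∎

*The term $(1-2/p)_+$ in Theorem 3(ii):* Let $\beta<\beta_*$. Take $k=N_c(\nu)$, $m=1$, $\theta=1/\log\nu$ and $H=\nu^\gamma$, where $1/p<\gamma<1\wedge(2/p)$. By (13), the probabilities $P(\Delta_T^N\ge N^{\gamma-1}/2)$ sum to at least $\nu^{2-\gamma p}/(2\log\nu)\to\infty$ over $[\nu/2,\nu]$. The exponent $1-\gamma$ can be taken arbitrarily close to $(1-2/p)_+$. ∎

### B. Independent states

The remaining lower bounds use i.i.d. uniform states on $(0,1)$, with $g_t=1$ for $t<T$.

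*Necessity of $\alpha\to0$ in Theorem 1:* Suppose that $\alpha\ge2c>0$ along a subsequence. Take $f=1_{(0,c)}$ and $g_T=1+f$. With probability tending to one, fewer than $N_c$ particles fall in $(0,c)$, and then all clipped weights are equal. The estimate tends to $c$ in probability along the subsequence, while $(f,\pi_T)=2c/(1+c)\ne c$. ∎

*The other two terms in Theorem 3(ii):* Let $f=1_{(1/2,1)}$. If $g_T=1$, the central limit theorem shows that $|\Delta_T^N|\ge N^{-1/2}$ with probability bounded away from zero for large $N$. This accounts for the term $1/2$.

It remains to treat $\rho=(1-\beta)(1-1/p)<1/2$. Here $\beta>0$, since for $\beta=0$ the third term is smaller. Choose $p'>p$ with $(1-\beta)(1-1/p')<1/2$. Let $g_T(x)=x^{-1/p'}$ and $d=\alpha^{1-1/p'}$. The model is in $\mathcal M_p$, and $(\log N)/N=o(d^2)$.

By Markov's inequality, with probability at least $3/4$ fewer than $N_c$ particles fall in $(0,\alpha/4)$. The clipping level is then at most $L=(\alpha/4)^{-1/p'}$. Direct integration gives

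$$\int_0^1(g_T\wedge L)=\int_0^1g_T-\frac{(\alpha/4)^{1-1/p'}}{p'-1},\qquad \frac1N\int_0^1(g_T\wedge L)^2=O\Big(\frac{d^2}{N_c}+\frac{\log N}N\Big)=o(d^2).$$

By Chebyshev's inequality, the average clipped likelihood is at most $\int g_T-cd$ with probability at least $3/4-o(1)$, for some $c>0$.

With probability tending to one, more than $N_c$ particles lie in $(0,1/2)$, so no particle in $(1/2,1)$ is clipped. The numerator of the estimate is therefore $\int fg_T+O_P(N^{-1/2})$. A final resampling adds $O_P(N^{-1/2})$ to the estimate.

Hence $P(\Delta_T^N\ge c'd)\ge1/2$ for some $c'>0$ and all large $N$. Taking $p'$ close enough to $p$ completes the proof of Theorem 3. ∎

## V. Conclusions

We have characterized the nondecreasing clipping numbers for which ClipSIR converges completely on each moment class, for bounded test functions, fixed observations and a finite horizon. With enough clipping, the filter converges for every model with positive likelihoods whose optimal filter exists, a property that the standard SIR filter lacks. Below two moments, the amount required grows with the number of resampling steps. We have also found the optimal speed of exponential concentration and, for $p>1$ and polynomial $N_c$, the exact exponent of the convergence rate.

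The optimality statements are worst-case over a class. The models that establish the thresholds have a state component that never mixes, and a particular model may need much less clipping.

## References

[1] A. Doucet, S. Godsill, and C. Andrieu, "On sequential Monte Carlo sampling methods for Bayesian filtering," *Statistics and Computing*, vol. 10, no. 3, pp. 197–208, 2000.

[2] E. L. Ionides, "Truncated importance sampling," *Journal of Computational and Graphical Statistics*, vol. 17, no. 2, pp. 295–311, 2008.

[3] E. Koblents and J. Míguez, "A population Monte Carlo scheme with transformed weights and its application to stochastic kinetic models," *Statistics and Computing*, vol. 25, no. 2, pp. 407–425, 2015.

[4] J. Míguez and E. Koblents, "Particle filtering with transformed weights," in *Proc. IEEE CAMSAP*, 2013.

[5] J. Míguez, I. P. Mariño, and M. A. Vázquez, "Analysis of a nonlinear importance sampling scheme for Bayesian parameter estimation in state-space models," arXiv:1702.03146, 2017.

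[6] P. Orenstein, "Robust importance sampling with adaptive winsorization," *Bernoulli*, vol. 28, no. 4, pp. 2862–2873, 2022.

[7] G. Lugosi and S. Mendelson, "Robust multivariate mean estimation: the optimality of trimmed mean," *Annals of Statistics*, vol. 49, no. 1, pp. 393–410, 2021.

[8] R. I. Oliveira, P. Orenstein, and Z. F. Rico, "Finite-sample properties of the trimmed mean," arXiv:2501.03694, 2025.

[9] J. L. Tan, N. D. Walker, and R. G. Everitt, "Exploring Pareto smoothing in sequential Monte Carlo," arXiv:2606.25983, 2026.

[10] R. Douc and E. Moulines, "Limit theorems for weighted samples with applications to sequential Monte Carlo methods," *Annals of Statistics*, vol. 36, no. 5, pp. 2344–2376, 2008.

[11] I. S. Mbalawata and S. Särkkä, "Moment conditions for convergence of particle filters with unbounded importance weights," arXiv:1403.6585, 2014.

[12] P. B. Rohrbach and R. L. Jack, "Convergence of random-weight sequential Monte Carlo methods," arXiv:2208.12108, 2022.

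[13] P. Del Moral, *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, 2004.

[14] D. Kh. Fuk and S. V. Nagaev, "Probability inequalities for sums of independent random variables," *Theory of Probability and Its Applications*, vol. 16, no. 4, pp. 643–660, 1971.

[15] P. L. Hsu and H. Robbins, "Complete convergence and the law of large numbers," *Proceedings of the National Academy of Sciences*, vol. 33, no. 2, pp. 25–31, 1947.

[16] P. Erdős, "On a theorem of Hsu and Robbins," *Annals of Mathematical Statistics*, vol. 20, no. 2, pp. 286–291, 1949.

[17] G. Bennett, "Probability inequalities for the sum of independent random variables," *Journal of the American Statistical Association*, vol. 57, no. 297, pp. 33–45, 1962.
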